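# A sharp threshold for first-order changepoints in planar random walk network time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Lubberts, Athreya, Park and Priebe localize a first-order changepoint from $m$ random dot product graphs on $n$ vertices, whose latent positions follow a scalar random walk with steps of size $1/m$, provided that $m\log^2 n/n\to0$. We construct a planar random walk with the same scaling for which a condition of this type is necessary, and we find its exact form. The first coordinate of the walk is deterministic and known. The second is a lazy symmetric walk whose jump probability changes once. For parameters bounded away from the boundary and a change of fixed size, the problem is governed by an explicit eigenvalue $\mu$. If $m\ge(1+\varepsilon)\mu n$, no estimator localizes the changepoint consistently. If $m\le(1-\varepsilon)\mu n$, the minimax error has order $1/m+\sqrt m/n$, and it is attained in polynomial time without knowledge of the jump probabilities. This includes a range of $m$ in which any fixed number of the graphs is asymptotically indistinguishable from independent Erdős–Rényi graphs.

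## 1 Introduction

A network that evolves all the time can still undergo a change in the way it evolves. Chen, Lubberts, Athreya, Park and Priebe [1] formalize this as a *first-order changepoint*: a change in the law of the increments of the latent position process that generates the graphs. Their example is a scalar random walk, observed at $m$ times, whose steps have size $1/m$ and whose jump probability switches from $p$ to $q$ at a time $t^*$. They embed each graph spectrally, estimate the Euclidean mirror of [2], and fit a broken line. For graphs on $n$ vertices, the resulting estimator is consistent when $m,n\to\infty$ and

$$m\log^2 n/n\to0. \tag{1}$$

Condition (1) enters their proof through a bound that adds up the errors at all $m$ times. One might therefore hope to remove it, and to localize changes of jump probability in random walks of any dimension for all large $m$ and $n$. We show by example that this already fails in the plane. In our example, the conclusion of [1] remains true for a different estimator. Condition (1) can be relaxed to $m\le(1-\varepsilon)\mu n$ for an explicit constant $\mu$, and no method allows a larger constant.

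In the example, all vertices move together along a known line, while each takes its own lazy symmetric steps of order $1/m$ perpendicular to that line. The changepoint is a change in the probability of a perpendicular step. Suppose that $p$, $q$ and $t^*$ stay away from $0$ and $1$, and that $|p-q|$ stays away from $0$. We prove matching upper and lower bounds in each of the following regimes.

| Number of graphs | Order of the minimax error for $t^*$ |
|---|---|
| $1\ll m\ll n^{2/3}$ | $1/m$, with the index of the change recovered exactly |
| $n^{2/3}\lesssim m\le(1-\varepsilon)\mu n$ | $\sqrt m/n$ |
| $m\ge(1+\varepsilon)\mu n$ | $1$ |

The error thus jumps from order $n^{-1/2}$ to order one as $m/n$ crosses $\mu$. Once $m\gg\sqrt n$, no single graph or pair of graphs carries any information asymptotically. Our estimator therefore pools all the graphs before estimating any latent quantity.

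Two points delimit these claims. First, as in [1], increasing $m$ also shrinks the steps, so the table does not say that extra observations of a fixed process are harmful. Second, the limiting mirror of our walk has no change of slope. The example lies outside the hypotheses of [1, Theorem 3.6], and we do not claim that (1) is needed for the scalar walk. Our changepoint is carried entirely by the diffusive fluctuations of the walk. In the scalar model, such fluctuations produce the higher mirror dimensions studied in [1, Appendix H].

### 1.1 Comparison to previous work

Minimax localization is well understood for independent networks with piecewise constant laws [3], and [4] treats dependent random dot product graphs whose latent distribution is piecewise constant. For first-order changes, Ezoe and Hisano [5] derive localization bounds from the error of an estimated trajectory. Chen et al. [6] study vertex misalignment and introduce the Atlanta model, which also uses lazy symmetric steps. There the walk is the only coordinate, so it is visible in the vertex degrees. Our walk does not affect the expected degree of a vertex. We know of no earlier sharp threshold in $m/n$ for a first-order changepoint.

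The threshold is related to those for correlated spiked matrices. For a fixed number of views, thresholds for detecting or recovering the spikes appear in [7, 8, 9]. In particular, the criterion involving the Hadamard square of the covariance between views is that of Yang, Sen and Lu [9]. Here the number of views may be proportional to $n$ and their covariance is unknown. The aim is also different: we estimate one parameter of that covariance at the optimal rate.

Several of our tools are borrowed.

- The conditioned second moment argument follows Perry, Wein, Bandeira and Moitra [10].
- Self-avoiding paths computed by color coding [11] were used for recovery by Hopkins and Steurer [12]. Li [8] weights subgraphs whose edges are labeled by one of two views.
- Our local statistics are a form of pre-averaging [13]. The loss of time resolution under observation noise is familiar from volatility estimation [14].
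- Our bound on the Fisher information is a discrete counterpart of the integration by parts used for hidden diffusions [15].

### 1.2 Organization of paper

Section 2 defines the model and the constant $\mu$. Section 3 states the impossibility result, describes the estimator, and gives the matching lower bound. Section 4 lists what remains open. The appendices contain the proofs.

## 2 Main model and prior results

### 2.1 Notation

We write $[m]=\{1,\dots,m\}$ and $s\wedge t=\min(s,t)$. The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\circ$ is the entrywise product. For an $m\times m$ matrix $B$, put $\rho(B)=\|B\|/m$. This is at most the largest absolute entry of $B$. Total variation distance is denoted by $\mathrm{TV}$.

Throughout, $\varepsilon\in(0,1)$ and $\eta\in(0,1/4)$ are fixed. The positive constants $c,C$ may change from line to line. They depend only on $\varepsilon$, $\eta$ and the model constants $a_0,a_1,b$ below. Constants $C_\alpha$ may also depend on a probability level $\alpha\in(0,1)$.

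### 2.2 Model formulation and key definitions

A *latent position process* (LPP) is a sequence of random vectors $X_t$ such that, for each $t$, inner products of points in the support of $X_t$ lie in $[0,1]$. Give each vertex $i\in[n]$ an independent copy $(X_{i,t})_t$ of the process. Conditionally on these copies, the edge indicators $A_{ij,t}=A_{ji,t}$, for $i<j$ and $t\in[m]$, are independent with means $\langle X_{i,t},X_{j,t}\rangle$. Only the graphs are observed.

An LPP has a first-order changepoint at index $k^*$ if its increments have one law up to that index and another law afterwards; see [1, Definition 2.7]. Its Euclidean mirror is obtained by classical multidimensional scaling of the distances

$$d_{MV}(X_s,X_t)=\min_{W\text{ orthogonal}}\big\|\mathbb E[(X_t-WX_s)(X_t-WX_s)^\top]\big\|^{1/2}.$$

For the scalar walk of [1], the limiting mirror is, up to an additive constant,

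$$V_\theta(x)=p\,(x\wedge t^*)+q\,(x-t^*)_+,\qquad \theta=(p,q,t^*),\quad x\in[0,1].$$

Consistency under (1) is [1, Corollary 4].

### 2.3 A planar random walk latent position process

Fix known constants $a_0>b>0$ and $a_1\ge0$ with $(a_0+a_1)^2+b^2<1$. Let $\Theta=[\eta,1-\eta]^3$.

**Model 1** (Planar random walk LPP). For $\theta=(p,q,t^*)\in\Theta$, put $k^*=\lfloor t^*m\rfloor$. Let $p_u=p$ for $u\le k^*$ and $p_u=q$ for $u>k^*$. Let $Z_1,\dots,Z_m$ be independent with

$$\mathbb P(Z_u=1)=\mathbb P(Z_u=-1)=p_u/2,\qquad \mathbb P(Z_u=0)=1-p_u.$$

With $S_t=Z_1+\dots+Z_t$, define

$$X_t=\Big(a_0+\frac{a_1t}{m},\ \frac{bS_t}{m}\Big).$$

The law of the resulting $m$ graphs is denoted by $\mathbb P_\theta$.

When $p\ne q$, this process has a first-order changepoint at $k^*$. Put

$$\pi(x)=(a_0+a_1x)^2,\qquad w(x)=\frac{b^2}{\sqrt{\pi(x)(1-\pi(x))}},$$

and write $\pi_t=\pi(t/m)$, $w_t=w(t/m)$ and $v_t=p_1+\dots+p_t$. The edge probabilities are $\pi_t+b^2S_{i,t}S_{j,t}/m^2$, and they lie in a fixed compact subinterval of $(0,1)$. Since $b^2<\min(\pi,1-\pi)$, we have $\bar w:=\max w<1$.

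We use the standardized variables

$$Y_{ij,t}=\frac{A_{ij,t}-\pi_t}{\sqrt{\pi_t(1-\pi_t)}},\qquad \xi_{i,t}=\sqrt{\frac{w_t}{m}}\,S_{i,t},\qquad K_\theta(s,t)=\mathbb E\,\xi_{i,s}\xi_{i,t}=\sqrt{w_sw_t}\,\frac{v_{s\wedge t}}m .$$

With the bounded coefficients $\omega_t=(1-2\pi_t)/\sqrt{\pi_t(1-\pi_t)}$, they satisfy

$$\mathbb E[Y_{ij,t}\mid\text{walks}]=\frac{\xi_{i,t}\xi_{j,t}}m,\qquad Y_{ij,t}^2=1+\omega_tY_{ij,t},\qquad \mathbb E\,\xi_{i,t}^4\le3. \tag{2}$$

**Definition 2.1** (Critical ratio). Let $\mu(\theta)$ be the largest eigenvalue of the integral operator on $L^2[0,1]$ with kernel $w(x)w(x')V_\theta(x\wedge x')^2$.

**Lemma 2.2.**

1. The function $\mu$ is continuous on $\Theta$, is nondecreasing in $p$ and $q$, and satisfies $c\le\mu\le1$. Moreover, $|\rho(K_\theta\circ K_\theta)-\mu(\theta)|\le C/m$.
2. For $s\le t$, we have $|d_{MV}(X_s,X_t)-a_1(t-s)/m|\le2b/\sqrt m$. If $a_1=0$, then $d_{MV}(X_s,X_t)^2=b^2(v_t-v_s)/m^2$.

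For $a_1=0$, the squared distance from the starting point is thus piecewise linear, with a change of slope at $k^*$. The next result shows why these distances cannot be estimated one pair at a time.

**Proposition 2.3.** Let $\mathcal T\subseteq[m]$. The law of $(A_t)_{t\in\mathcal T}$ is within total variation distance $2(n|\mathcal T|/m^2)^{1/4}$ of the law of independent Erdős–Rényi graphs $G(n,\pi_t)$, $t\in\mathcal T$.

## 3 Changepoint analysis

### 3.1 Impossibility above the critical ratio

**Theorem 3.1.** Let $\theta,\theta'\in\Theta$, and suppose that $n\ge C$ and $m\ge(1+\varepsilon)\max\{\mu(\theta),\mu(\theta')\}\,n$. Then

$$\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le1-c.$$

*Remark.* Taking two different values of $t^*$ rules out consistent localization, even if $p$ and $q$ are known. We may instead give $\theta'$ the constant jump probability $p\wedge q$, so that $\mu(\theta')\le\mu(\theta)$. Hence, when $m\ge(1+\varepsilon)\mu(\theta)n$, no test for the presence of the changepoint has both error probabilities tending to zero.

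### 3.2 A localizing estimator below the critical ratio

Split the vertices into sets $I,J,R$ with $|J|=|R|=\lfloor\varepsilon n/4\rfloor$. Put

$$N=|I|,\qquad \tau=\lfloor\eta m/2\rfloor,\qquad \ell=\Big\lceil\frac{\log n}{\log(1+\varepsilon/4)}\Big\rceil,\qquad z=\big(S_{j,\tau}/\sqrt m\big)_{j\in J}.$$

The first stage uses all $m$ graphs on $I$ to build a matrix $Q$ correlated with $zz^\top$. The second stage uses $Q$ to measure the local variance of the walks in $R$.

**First stage.** Fix a finite net of $\Theta$, whose mesh is a small constant chosen in Appendix C. Let $\mathcal H$ consist of the matrices $K_{\theta'}/\rho(K_{\theta'}\circ K_{\theta'})^{1/2}$ with $\theta'$ in the net. A *path* is a sequence $\gamma=(i_0,\dots,i_{\ell+1})$ of distinct vertices with its two ends in $J$ and its interior in $I$. For $H\in\mathcal H$, let

$$W_H(\gamma)=\sum_{\substack{t_0,\dots,t_\ell\in[m]\\ t_0,\,t_\ell\le\tau}}\ \prod_{r=1}^{\ell}H(t_{r-1},t_r)\prod_{r=0}^{\ell}Y_{i_ri_{r+1},t_r}.$$

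Define the symmetric matrix $Q$, indexed by $J$ and with zero diagonal, by

$$Q_{jj'}=\sum_{H\in\mathcal H}\ \sum_{\gamma\text{ from }j\text{ to }j'}\chi(\gamma)W_H(\gamma). \tag{3}$$

Any weights $\chi(\gamma)\in[1/2,2]$ that depend only on the set of interior vertices, and not on the data, may be used. Appendix C gives a random choice for which $Q$ is computable in polynomial time. The restriction $t_0,t_\ell\le\tau$ makes $Q$ independent of the steps taken in $J$ after time $\tau$.

**Lemma 3.2.** Let $\theta\in\Theta$, $m\le(1-\varepsilon)\mu(\theta)n$ and $m,n\ge C_\alpha$. Put $\kappa=z^\top Qz$. With probability at least $1-\alpha/2$,

$$\kappa>0,\qquad n\|Q\|_F\le C_\alpha\kappa,\qquad\|z\|^2\le C_\alpha n. \tag{4}$$

**Second stage.** Define a bandwidth and a grid by

$$L=\min\big\{\lceil(m^3/n)^{1/2}\rceil,\lfloor\eta m/20\rfloor\big\},\qquad\mathcal K=L\mathbb Z\cap[\tau+3L,\,m-3L].$$

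For $k\in\mathcal K$, consider the two windows

$$F^k_u=(1-|u-k|/L)_+,\qquad G^k_u=1\wedge(3-|u-k|/L)_+ .$$

For a window $F$ of either type, and for $i\in R$ and $j\in J$, put

$$y_{ij}=\frac{m^{3/2}}{b^2}\sum_{t=1}^m(F_t-F_{t+1})(A_{ij,t}-\pi_t),\qquad T(F)=\frac1{|R|}\sum_{i\in R}\sum_{j,j'\in J}Q_{jj'}y_{ij}y_{ij'}.$$

Let $\mathcal G$ be the $\sigma$-algebra generated by the weights $\chi$, the walks in $I$, the steps in $J$ up to time $\tau$, and the edge variables appearing in (3).

**Lemma 3.3.** Under the assumptions of Lemma 3.2, each of these windows satisfies, on the event (4),

$$\mathbb E\Big[\Big(\frac{T(F)}\kappa-\sum_up_uF_u^2\Big)^2\,\Big|\,\mathcal G\Big]\le\frac{C_\alpha L^2}{n}.$$

The unknown factor $\kappa$ cancels in the following procedure.

**Algorithm 1** (Localization).

1. Compute $Q$, and compute $\hat p_k=T(F^k)/\|F^k\|^2$ for each $k\in\mathcal K$.
2. Let $\hat p$ and $\hat q$ be the values of $\hat p_k$ at the first and last grid points.
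3. Let $\tilde k$ be the first grid point with $|\hat p_k-\hat q|\le|\hat p_k-\hat p|$.
4. Put $G=G^{\tilde k}$, $g_-=\sum_{u\le\tilde k}G_u^2$ and $g_+=\sum_{u>\tilde k}G_u^2$. Output an integer $\hat k$ nearest to
$$\tilde k+\frac{T(G)-\hat p\,g_--\hat q\,g_+}{\hat p-\hat q}, \tag{5}$$
or output $\tilde k$ if $\hat p=\hat q$.

**Theorem 3.4.** Let $\theta\in\Theta$ with $|p-q|\ge\eta$. If $m\le(1-\varepsilon)\mu(\theta)n$ and $m,n\ge C_\alpha$, then with probability at least $1-\alpha$,

$$|\hat k-k^*|\le C_\alpha\,\frac{m^{3/2}}{n}.$$

The estimator uses $a_0,a_1,b,\eta,\varepsilon$, but not $\theta$. It requires a number of arithmetic operations that is polynomial in $m$ and $n$, with degree depending on $\varepsilon$.

### 3.3 Optimality of the localization rate

**Theorem 3.5.** Let $\theta,\theta'\in\Theta$ have the same $p$ and $q$, and changepoint indices $k^*$ and $k'$. For $m,n\ge C$,

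$$\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le C\,|k^*-k'|\,\max\Big\{\frac n{m^{3/2}},\frac{\sqrt n}m\Big\}.$$

*Remark.* The rate has a simple interpretation. One graph measures $S_{i,t}$ with variance of order $m^3/n$, so a walk cannot be resolved over fewer than about $L$ steps. Each vertex then supplies about one useful increment near $k^*$. The $n$ vertices determine the variance of that increment to relative accuracy $n^{-1/2}$, which locates $k^*$ to within $L/\sqrt n$ steps.

**Corollary 3.6** (Minimax localization). Fix $p,q\in[\eta,1-\eta]$ with $|p-q|\ge\eta$, fix $t_0\in(\eta,1-\eta)$, and put $\mu=\mu(p,q,t_0)$. There is an open interval $U\ni t_0$ for which the following hold as $m,n\to\infty$, with constants that may depend on $U$.

1. Suppose $m\le(1-\varepsilon)\mu n$, and put $r_{m,n}=1/m+\sqrt m/n$. Then $|\hat k/m-t^*|=O_{\mathbb P}(r_{m,n})$ uniformly over $t^*\in U$. Every estimator has error at least $c\,r_{m,n}$ with probability at least $1/4$ for some $t^*\in U$.
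2. Suppose $m\ge(1+\varepsilon)\mu n$. Every estimator has error at least $c$ with probability at least $c$ for some $t^*\in U$.
3. Exact recovery of $k^*$, with probability tending to one uniformly over $U$, is possible if $m/n^{2/3}\to0$ and impossible if $m/n^{2/3}\to\infty$.

The lower bounds also apply to estimators that know $p$ and $q$.

## 4 Conclusion and Discussion

For the planar walk, the growth condition (1) is within a factor of order $\log^2n$ of what any estimator requires. The exact boundary is $m=\mu n$. Below this boundary, pooling the graphs gives the optimal localization rate with no logarithmic loss.

We have not treated the critical case $m/n\to\mu$, changes of vanishing size, or a first coordinate that is random or unknown. The running time of Algorithm 1 also deteriorates as $\varepsilon\to0$. It would be useful to replace its first stage by a spectral method, perhaps along the lines of [9].

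## Appendix A. Proof of Lemma 2.2

The kernel in Definition 2.1 is nonnegative, is at most $1$, and is at least $c(x\wedge x')^2$. It is Lipschitz in $(x,x',\theta)$ and nondecreasing in $p$ and $q$. This gives the stated properties of $\mu$.

The number $\rho(K_\theta\circ K_\theta)$ is the norm of the integral operator whose kernel is the step function with values $K_\theta(s,t)^2$. Since $|v_t/m-V_\theta(t/m)|\le1/m$, the two kernels differ uniformly by at most $C/m$. This proves part 1.

For a random vector $X$, the quantity $\|\mathbb E XX^\top\|^{1/2}=\sup_{\|e\|=1}\|e^\top X\|_{L^2}$ is an orthogonally invariant norm. In this norm, $X_t$ is within $b/\sqrt m$ of $(a_0+a_1t/m,0)$. For deterministic vectors, $d_{MV}$ is the difference of the lengths. This gives the first claim of part 2.

If $a_1=0$, the identity matrix attains the stated value. For any $W$, the second coordinate of $X_t-WX_s$ equals $b(S_t-S_s)/m$ plus a function of $S_s$. Its second moment is therefore at least $b^2(v_t-v_s)/m^2$. ∎

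## Appendix B. Proofs of Proposition 2.3 and Theorem 3.1

Let $\mathbb P_0$ be the law of independent graphs $G(n,\pi_t)$. Index the edge variables by $e=(i,j,t)$ with $i<j$, and put $\nu_e=\xi_{i,t}\xi_{j,t}/m$, so that $|\nu_e|\le\bar w$. Given the walks, the likelihood ratio with respect to $\mathbb P_0$ is $\prod_e(1+\nu_eY_e)$.

For an event $\mathcal E$ depending on the walks and for $1\le r\le1/\bar w$, define a function of the graphs by

$$f_r=\mathbb E_{\rm walks}\Big[1_{\mathcal E}\prod_e(1+r\nu_eY_e)\Big].$$

Then $0\le f_1\le d\mathbb P_\theta/d\mathbb P_0$ and $\mathbb E_0f_1=\mathbb P(\mathcal E)$. With primes denoting an independent copy of the walks,

$$\mathbb E_0f_r^2=\mathbb E\Big[1_{\mathcal E}1_{\mathcal E'}\prod_e(1+r^2\nu_e\nu_e')\Big], \tag{6}$$

and all factors in the product are nonnegative. Also,

$$\sum_e\nu_e\nu'_e=\frac1{2m^2}\sum_t\Big[\Big(\sum_i\xi_{i,t}\xi'_{i,t}\Big)^2-\sum_i\xi_{i,t}^2\xi_{i,t}'^{\,2}\Big]. \tag{7}$$

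Hence, for a standard Gaussian vector $g\in\mathbb R^m$, the product in (6) is at most

$$\exp\Big(\frac{r^2}{2m^2}\sum_t\Big(\sum_i\xi_{i,t}\xi'_{i,t}\Big)^2\Big)=\mathbb E_g\exp\Big(\frac rm\sum_{i,t}g_t\xi_{i,t}\xi'_{i,t}\Big).$$

Condition on the first copy and on the absolute values $|Z'_{i,u}|$. The last exponent is then linear in the independent signs of the nonzero steps $Z'_{i,u}$. Writing $\xi_i=(\xi_{i,t})_t$, its variance is $r^2g^\top Mg$, where

$$M=\frac1{m^2}\sum_iK_i'\circ\xi_i\xi_i^\top,\qquad K_i'(s,t)=\frac{\sqrt{w_sw_t}}m\sum_{u\le s\wedge t}|Z'_{i,u}|.$$

The matrix $M$ is positive semidefinite, and $\operatorname{tr}M\le m^{-2}\sum_i\|\xi_i\|^2$. Suppose $r^2\|M\|<1$. Since $\cosh x\le e^{x^2/2}$, the average of the product over the signs is at most

$$\mathbb E_g\,e^{r^2g^\top Mg/2}=\det(\mathrm{Id}-r^2M)^{-1/2}\le\exp\Big(\frac{r^2\operatorname{tr}M}{2(1-r^2\|M\|)}\Big). \tag{8}$$

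**Proof of Proposition 2.3.** Restrict all times above to $\mathcal T$ and take $r=1$. Put $\beta=(n|\mathcal T|/m^2)^{1/2}$. We may assume $\beta\le1/2$. Let

$$\mathcal E=\Big\{\sum_i\sum_{t\in\mathcal T}\xi_{i,t}^2\le\beta m^2\Big\}.$$

Markov's inequality gives $\mathbb P(\mathcal E^c)\le\beta$. On $\mathcal E$ we have $\|M\|\le\operatorname{tr}M\le\beta$, so (6) and (8) give $\mathbb E_0f_1^2\le e^\beta$. Thus $\mathbb E_0(f_1-1)^2\le e^\beta-1+2\beta\le4\beta$. The total variation distance is at most $\frac12(\beta+2\sqrt\beta)\le2\sqrt\beta$. ∎

**Proof of Theorem 3.1.** Note that $m\ge cn$. Write $K=K_\theta$, and define $K_i$ in the same way as $K_i'$, using the first copy. For a small constant $\delta$, let $\mathcal E$ be the event that

$$\max_{i,s,t}|K_i(s,t)-K(s,t)|\le\delta,\qquad\sum_i\|\xi_i\|^2\le2nm,\qquad\Big\|\sum_i\xi_i\xi_i^\top-nK\Big\|_F\le\delta nm.$$

By Hoeffding's inequality, the first condition fails with probability at most $2nm\,e^{-2\delta^2m}$. By Chebyshev's inequality and (2), the other two fail with probabilities at most $3/n$ and $3/(\delta^2n)$. So $\mathbb P(\mathcal E)\ge7/8$ for large $n$.

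*Step 1: a moment of order greater than two.* In (6), keep only the first condition of $\mathcal E'$, which does not involve the signs. Together with $\mathcal E$, it implies

$$\Big\|M-\frac n{m^2}K\circ K\Big\|\le\frac1{m^2}\Big(\delta\sum_i\|\xi_i\|^2+\delta nm\Big)\le\frac{3\delta n}m,\qquad\operatorname{tr}M\le\frac{2n}m\le C.$$

By Lemma 2.2, $\|M\|\le(1+\varepsilon/2)^{-1}$ if $\delta$ is small and $n$ is large. Fix $r>1$ with $r\bar w\le1$ and $r^2\le1+\varepsilon/4$. Then (8) gives $\mathbb E_0f_r^2\le C$.

We use the General Hypercontractivity Theorem [16, Chapter 10]. Consider a product of finite probability spaces whose atoms all have mass at least $\lambda$. Let $\mathsf T_\sigma$ multiply the degree-$d$ part of a function by $\sigma^d$. If $s>2$ and $0\le\sigma\le(s-1)^{-1/2}\lambda^{1/2-1/s}$, then $\|\mathsf T_\sigma f\|_{L^s}\le\|f\|_{L^2}$.

Here $f_1=\mathsf T_{1/r}f_r$ and $\lambda\ge c$. The bound on $\sigma$ tends to $1$ as $s\downarrow2$. So there is a constant $s>2$ with $\mathbb E_0f_1^s\le C$.

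*Step 2: a cross moment.* Let $f$ and $f'$ be the functions $f_1$ for $\theta$ and $\theta'$. Then $\mathbb E_0ff'$ is the right side of (6) with $r=1$, where the primed copy now has parameter $\theta'$.

For $|x|\le\bar w^2$ we have $\log(1+x)\ge x-Cx^2$. By (7), the logarithm of the product is therefore at least

$$-\frac1{2m^2}\sum_{i,t}\xi_{i,t}^2\xi_{i,t}'^{\,2}-C\sum_e\nu_e^2\nu_e'^{\,2}.$$

The absolute value of this expression has mean at most $n/(2m)+Cn^2/m^3\le C$. So the product is at least $c$ with probability at least $3/4$. It is always nonnegative, and $\mathbb P(\mathcal E\cap\mathcal E')\ge3/4$. Hence $\mathbb E_0ff'\ge c$.

*Step 3: conclusion.* For every $B>0$,

$$ff'\le B\,(f\wedge f')+B^{2-s}\max(f,f')^s.$$

Take expectations and let $B$ be a large constant. Steps 1 and 2 give $\mathbb E_0(f\wedge f')\ge c$. Finally, $1-\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\ge\mathbb E_0(f\wedge f')$. ∎

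## Appendix C. Proof of Lemma 3.2

Write $K=K_\theta$. Each $H\in\mathcal H$ has entries in $(0,C]$ and satisfies $\rho(H\circ H)=1$. Put

$$\rho_*=\max_{H\in\mathcal H}\rho(H\circ K),\qquad\Lambda=N\rho_*^2/m,\qquad\Gamma=(N\rho_*)^\ell.$$

The entries of $K_\theta$ and $K_{\theta'}$ differ by at most $C(\|\theta-\theta'\|+1/m)$. By Lemma 2.2, we can therefore choose the net so that $\rho_*^2\ge(1-\varepsilon/8)\mu(\theta)$ for every $\theta\in\Theta$ and all large $m$. Since $N\ge(1-\varepsilon/2)n$,

$$c\le\rho_*\le C,\qquad\Lambda\ge1+\varepsilon/4,\qquad\Lambda^\ell\ge n. \tag{9}$$

For now, let the weights $\chi\in[1/2,2]$ be fixed. Let $Q_H$ be the summand of (3) indexed by $H$, and put $\kappa_H=z^\top Q_Hz$.

### C.1 The mean

Put $B=H\circ K$ and $h_t=\sqrt{w_t}\,(v_t/m)\,1\{t\le\tau\}$. By (2) and independence of the walks, a path from $j$ to $j'$ satisfies

$$\mathbb E[z_jz_{j'}W_H(\gamma)]=m^{-\ell-1}h^\top B^\ell h\ge0 .$$

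The matrix $B$ is positive semidefinite, by the Schur product theorem, and has positive entries. Let $\phi$ be its positive unit top eigenvector.

For every parameter in $\Theta$ we have $\eta st/m\le v_{s\wedge t}\le t$. Hence $B(s,t)\ge cB(s',t)$ for $s\ge\tau/2$ and all $s',t$. The eigenvector equation then gives $\phi_s\ge c\max_{s'}\phi_{s'}\ge c/\sqrt m$ for $s\ge\tau/2$. Since $h_s\ge c$ on $[\tau/2,\tau]$, we obtain $\langle h,\phi\rangle^2\ge cm$. The mean above is thus at least $c\rho(B)^\ell$.

There are at least $cN^{\ell+2}$ paths, because $\ell^2=o(N)$. Keeping only the maximizing $H$ gives

$$\mathbb E\kappa\ge cN^2\Gamma. \tag{10}$$

### C.2 Pairs of paths

Fix $H$, and let $\gamma,\gamma'$ be paths with a common vertex. We bound $\mathbb E[W_H(\gamma)W_H(\gamma')]$, with or without the four factors $z_j$ at the ends of the paths.

Expand both sums over times and condition on the walks. An edge $\{i,j\}$ lying in only one path contributes $\xi_{i,t}\xi_{j,t}/m$. By (2), a common edge with times $t,t'$ contributes

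$$1\{t=t'\}+\Big[1\{t=t'\}\frac{\omega_t\xi_{i,t}\xi_{j,t}}m+1\{t\ne t'\}\frac{\xi_{i,t}\xi_{j,t}\xi_{i,t'}\xi_{j,t'}}{m^2}\Big].$$

Expand the product over common edges, and call an edge *paired* when its first summand is chosen. The common vertices and the paired edges form disjoint subpaths, which we call *runs*. A run may be a single vertex. Suppose there are $k\ge1$ runs with $d$ edges in total, so that there are $d+k$ common vertices.

Call a vertex *special* if it is an end of a run, of $\gamma$ or of $\gamma'$. There are at most $2k+4$ special vertices. Both ends of an unpaired common edge are special. There are fewer than $k$ such edges, since each joins two runs that are consecutive along $\gamma$.

For fixed times, the expectation over the walks factorizes over vertices. Assign each entry of $H$ to the vertex at which its two edges meet. Then:

- A special vertex contributes at most two entries of $H$ and a moment of order at most four. Its factor is at most $C$ in absolute value.
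- A nonspecial vertex lying in only one path contributes $(H\circ K)(s,t)$, where $s,t$ are the times of its two edges.
- Every other vertex is interior to a run and contributes $(H\circ H)(s,t)$.

Take absolute values, replace the special factors by $C$, and drop the restriction to times at most $\tau$. The sum over times now factorizes over the chains of edges between special vertices:

- A chain of $r+1$ edges lying in only one path gives $m^{-r-1}\mathbf 1^\top(H\circ K)^r\mathbf 1\le\rho_*^r$.
- A run of $r+1$ edges gives $\mathbf 1^\top(H\circ H)^r\mathbf 1\le m^{r+1}$.
- An unpaired common edge gives at most $m\cdot C/m+m^2/m^2\le C$.

The number of nonspecial vertices lying in only one path is between $2\ell-2d-2k$ and $2\ell-2d-2k+4$. By (9), the term under consideration is at most $C^km^d\rho_*^{2\ell-2d}$.

The *pattern* of the term records the length of each run, its position in each path, and its relative orientation. There are at most $(C\ell^3)^k$ patterns with $k$ runs. Each is realized by at most $N^{2\ell+4-d-k}$ pairs of paths. So the total contribution of one pattern is at most

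$$C^kN^{4-k}\,\Gamma^2\Lambda^{-d}. \tag{11}$$

### C.3 Second moments

In $\operatorname{Var}\kappa_H$, paths with no common vertex give independent terms. For the other pairs, the covariance is at most the expected product, since the means are nonnegative. For large $n$, (11) gives

$$\operatorname{Var}\kappa_H\le\sum_{k\ge1}(C\ell^3)^kN^{4-k}\Gamma^2\le C\ell^3N^3\Gamma^2 .$$

In $\mathbb E\|Q_H\|_F^2$, the two paths have the same initial vertex and the same terminal vertex. If $k=1$, the single run is the whole path, so $d=\ell+1$. If $k\ge2$, the runs containing these two vertices are distinct, and each is determined by its length. Using (9) and (11),

$$\mathbb E\|Q_H\|_F^2\le CN^3\Gamma^2\Lambda^{-\ell}+C\Big(\sum_{d\ge0}\Lambda^{-d}\Big)^2\sum_{k\ge2}(C\ell^3)^{k-2}N^{4-k}\Gamma^2\le CN^2\Gamma^2 .$$

Since $|\mathcal H|\le C$, the same bounds hold for $\kappa$ and $Q$. By (10) and Chebyshev's inequality, $\kappa\ge cN^2\Gamma$ with probability at least $1-C\ell^3/N$. Markov's inequality, applied to $\|Q\|_F^2$ and to $\|z\|^2$, now gives (4) with probability at least $1-\alpha/4$.

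### C.4 Computation

Color $I$ uniformly at random with $\ell$ colors, and repeat this independently $D=\lceil16e^\ell\ell\log n\rceil$ times. A given $\ell$-set receives distinct colors with probability $\beta=\ell!/\ell^\ell\ge e^{-\ell}$. Let $\chi(\gamma)$ be the number of colorings that give the interior of $\gamma$ distinct colors, divided by $D\beta$.

By Chernoff's inequality, all weights lie in $[1/2,2]$ except with probability $2n^\ell e^{-D\beta/8}\le2n^{-\ell}$. This is at most $\alpha/4$ for large $n$, and the preceding argument applies conditionally on the colorings.

Vertices with distinct colors are distinct. So, for each coloring and each $H$, the sum over paths can be computed by dynamic programming. A state records the initial vertex, the current vertex, the time of the last edge, and the set of colors used. There are at most $n^2m2^\ell$ states, each with at most $nm$ transitions. Both $2^\ell$ and $D$ are polynomial in $n$. ∎

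## Appendix D. Proofs of Lemma 3.3 and Theorem 3.4

Since $m\le n$, the bandwidth satisfies

$$c\,(m^3/n)^{1/2}\le L\le(m^3/n)^{1/2}+1. \tag{12}$$

**Proof of Lemma 3.3.** Put $f_t=F_t-F_{t+1}$. This sequence is supported on at most $6L+1$ consecutive times, none earlier than $\tau$. It satisfies $|f_t|\le1/L$ and $\sum_tf_t=0$. Summation by parts gives

$$U_i:=\sum_tf_tS_{i,t}=\sum_uF_uZ_{i,u},\qquad\mathbb EU_i^2=\sum_up_uF_u^2,\qquad\|U_i\|_{L^4}\le C\sqrt L.$$

Write $y_{ij}=U_iz_j+e_{ij}$. Given $\mathcal G$ and all the walks, the $e_{ij}$ are independent. Their conditional variances are at most $Cm^3/L\le CnL$, by (12). Their conditional means are

$$d_{ij}=m^{-1/2}\sum_tf_tS_{i,t}(S_{j,t}-S_{j,\tau}).$$

Between any two times in the support of $f$, the product $S_{i,t}(S_{j,t}-S_{j,\tau})$ changes by at most $C\sqrt{mL}$ in $L^4$. As $\sum_tf_t=0$ and $\sum_t|f_t|\le C$, it follows that $\|d_{ij}\|_{L^4}\le C\sqrt L$. The family $(U_i,d_{ij})$ is independent of $\mathcal G$.

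Write $\operatorname{av}_i$ for the average over $i\in R$. Then

$$T(F)=\kappa\operatorname{av}_iU_i^2+2\sum_j(Qz)_j\operatorname{av}_i(U_ie_{ij})+\sum_{j\ne j'}Q_{jj'}\operatorname{av}_i(e_{ij}e_{ij'}).$$

Given $\mathcal G$, the first term has mean $\kappa\sum_up_uF_u^2$ and variance at most $C\kappa^2L^2/n$.

Given $\mathcal G$ and the walks in $R$, the columns $(e_{ij})_{i\in R}$ are centered and independent over $j$. So the summands of the second term are orthogonal. The summands of the third term are orthogonal for distinct unordered pairs $\{j,j'\}$. Conditioning first on all the walks, we find

$$\mathbb E\big[(\operatorname{av}_iU_ie_{ij})^2\mid\mathcal G\big]\le\mathbb E(\operatorname{av}_iU_id_{ij})^2+\frac{CL\cdot nL}n\le CL^2,$$

$$\mathbb E\big[(\operatorname{av}_ie_{ij}e_{ij'})^2\mid\mathcal G\big]\le\mathbb E(\operatorname{av}_id_{ij}d_{ij'})^2+\frac{C(nL)^2}n\le CnL^2.$$

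The conditional mean squared error of $T(F)$ is therefore at most

$$CL^2\big(\kappa^2/n+\|Q\|_F^2\|z\|^2+n\|Q\|_F^2\big).$$

On the event (4), this is at most $C_\alpha\kappa^2L^2/n$. ∎

**Proof of Theorem 3.4.** Work conditionally on $\mathcal G$, on the event (4). Put $\bar p_k=\sum_up_u(F_u^k)^2/\|F^k\|^2$. This equals $p$ if $k+L\le k^*$, and it equals $q$ if $k-L\ge k^*$. Since $L\le\eta m/20$, the first grid point is of the first kind and the last is of the second kind. For the same reason, $\mathcal K$ meets $[k^*+L,k^*+2L)$.

As $\|F^k\|^2\ge2L/3$, Lemma 3.3 shows that $\hat p_k/\kappa$ estimates $\bar p_k$ with mean squared error at most $C_\alpha/n$. By (12), $|\mathcal K|\le C\sqrt n$. So, except with probability $C_\alpha/\sqrt n$,

$$\max_{k\in\mathcal K}|\hat p_k/\kappa-\bar p_k|\le\eta/5.$$

Since $|p-q|\ge\eta$, this event implies $k^*-L<\tilde k<k^*+2L$ and $|\hat p-\hat q|\ge3\eta\kappa/5$.

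At most three grid points $k$ lie in $(k^*-L,k^*+2L)$. For each of them, $G^k$ equals $1$ between $k$ and $k^*$. The sums $g_\pm$ do not depend on the center of the window, and they are at most $3L$. Hence

$$\sum_up_u(G_u^k)^2=p\,g_-+q\,g_++(p-q)(k^*-k).$$

Apply Lemma 3.3 and Chebyshev's inequality to these windows and to the two windows defining $\hat p$ and $\hat q$. Outside a further event of probability at most $\alpha/4$,

$$\big|T(G^{\tilde k})-\hat p\,g_--\hat q\,g_+-(\hat p-\hat q)(k^*-\tilde k)\big|\le C_\alpha\kappa L/\sqrt n.$$

So (5) differs from $k^*$ by at most $C_\alpha(m^{3/2}/n+n^{-1/2})$. For large $n$, the total failure probability is at most $\alpha$.

If this error bound is less than $1/2$, then $\hat k=k^*$. Otherwise, for large $n$, its first term exceeds its second. Rounding at most doubles the distance to the integer $k^*$, which proves the claimed bound. The running time follows from Appendix C.4. ∎

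## Appendix E. Proof of Theorem 3.5

The bound is trivial if $m^3<n$. Otherwise, in this appendix only, put

$$L=\big\lfloor\min\{(m^3/n)^{1/2},\eta m/2\}\big\rfloor\ge1 .$$

Allow arbitrary jump probabilities $p_1,\dots,p_m\in[\eta,1-\eta]$. We show that every function $\varphi$ of the graphs with $|\varphi|\le1$ satisfies

$$\Big|\frac{\partial}{\partial p_k}\mathbb E\varphi\Big|\le\frac{C\sqrt n}L\qquad\text{for }\eta m\le k\le(1-\eta)m. \tag{13}$$

The theorem follows by changing the jump probabilities between $k^*$ and $k'$ one at a time.

### E.1 A representation of the derivative

Fix a vertex $i$ and omit it from the notation where possible. For $x\in\{-1,0,1\}$, put $\iota_x=1\{Z_k=x\}/\mathbb P(Z_k=x)$. The contribution of this vertex to the derivative in (13) is

$$\tfrac12\,\mathbb E[\varphi\,(\iota_1-2\iota_0+\iota_{-1})].$$

We replace the bracket by a much smaller variable that has the same conditional expectation given the graphs.

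For $1\le|s-k|\le L$, consider the move that lowers $Z_s$ from $1$ to $0$ and raises $Z_k$ by one. It changes $S_{i,t}$ by $\operatorname{sgn}(s-k)$ for $\min(s,k)\le t<\max(s,k)$, and it changes no other position. Let $P_{ij,t}$ be the edge probability given the walks, and put

$$\zeta_{ij,t}=\frac{A_{ij,t}-P_{ij,t}}{P_{ij,t}(1-P_{ij,t})}.$$

Given the walks, these variables are independent over unordered pairs and times. They are centered and have variance at most $C$. The move multiplies the conditional likelihood of the graphs by

$$\mathcal R_{s}=\prod_{t=\min(s,k)}^{\max(s,k)-1}\ \prod_{j\ne i}\Big(1+\operatorname{sgn}(s-k)\frac{b^2S_{j,t}}{m^2}\zeta_{ij,t}\Big).$$

For each choice of sign, let $s$ range over $k\pm1,\dots,k\pm L$, and define

$$\Phi^\pm=\frac1L\sum_s\frac{1\{Z_s=1\}}{p_s/2}\,\mathcal R_s,\qquad\Psi^\pm=\frac1L\sum_s\frac{1\{Z_s=0\}}{1-p_s}.$$

For $x\in\{-1,0\}$, the move is a bijection from $\{Z_s=1,Z_k=x\}$ to $\{Z_s=0,Z_k=x+1\}$. The denominators cancel the probabilities of these two steps, and $\mathcal R_s$ converts one conditional likelihood into the other. A move on one side of $k$ leaves the variables $\Phi$ and $\Psi$ of the other side unchanged. Therefore

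$$\mathbb E[\varphi\,\iota_x\Phi^\pm\,\Xi]=\mathbb E[\varphi\,\iota_{x+1}\Psi^\pm\,\Xi]\qquad\text{for }x\in\{-1,0\},\ \ \Xi\in\{1,\Phi^\mp,\Psi^\mp\}. \tag{14}$$

Define

$$\begin{aligned}D_i={}&\iota_{-1}(\Phi^--1)(\Phi^+-1)+\iota_0(\Phi^--1)(1-\Psi^+)\\&+\iota_0(1-\Psi^-)(\Phi^+-1)+\iota_1(1-\Psi^-)(1-\Psi^+).\end{aligned}$$

Inside $\mathbb E[\varphi\,\cdot\,]$, apply (14) to $\Phi^+$. This replaces $D_i$ by

$$(\iota_0-\iota_{-1})(\Phi^--1)+(\iota_1-\iota_0)(1-\Psi^-).$$

Applying (14) to $\Phi^-$ replaces this in turn by $\iota_1-2\iota_0+\iota_{-1}$. Hence

$$\frac{\partial}{\partial p_k}\mathbb E\varphi=\frac12\,\mathbb E\Big[\varphi\sum_iD_i\Big]. \tag{15}$$

### E.2 The second moment

Fix one of the four summands of $D_i$ and write it as $\theta_iU_i^-U_i^+$. Here $\theta_i$ denotes the bounded factor $\iota_x$, which depends only on $Z_{i,k}$. By (15), it suffices to prove

$$\mathbb E\Big(\sum_i\theta_iU_i^-U_i^+\Big)^2\le Cn/L^2. \tag{16}$$

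Let $\bar U_i^\pm=\mathbb E[U_i^\pm\mid\text{walks}]$. Each $\mathcal R_s$ has conditional mean one. So $\bar U_i^\pm$ is an average of $L$ independent, bounded, centered functions of the steps of vertex $i$ on one side of $k$. In particular, $\|\bar U_i^\pm\|_{L^4}\le C/\sqrt L$.

Let $e_{ii'}^\pm=\operatorname{Cov}(U_i^\pm,U_{i'}^\pm\mid\text{walks})$. The conditional covariance of two products $\mathcal R_s$ involves only their shared edge variables, which gives the following bounds.

*Case $i=i'$.* We have $|e_{ii}^\pm|\le C(e^B-1)$, where

$$B=Cm^{-4}\sum_{|t-k|\le L}\sum_jS_{j,t}^2,\qquad\|B\|_{L^4}\le CnL/m^3\le C/L .$$

Since $\mathbb Ee^{\lambda S_t}\le e^{\lambda^2m/2}$ for all $\lambda$, we have $\mathbb Ee^{uS_t^2}\le(1-2um)^{-1/2}$ for $0\le u<1/(2m)$. Apply Jensen's inequality to the average over $t$, and then use independence over $j$. As $L/m^3\le1/n$ and $n$ is large,

$$\mathbb Ee^{4B}\le(1-CL/m^3)^{-n/2}\le C.$$

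The inequality $e^B-1\le Be^B$ now gives $\|e_{ii}^\pm\|_{L^2}\le C/L$.

*Case $i\ne i'$.* Only the edges between $i$ and $i'$ are shared. So $|e_{ii'}^\pm|\le C(e^{B'}-1)$, where

$$B'=Cm^{-4}\sum_{|t-k|\le L}|S_{i,t}S_{i',t}|\le C.$$

Consequently, $\|e_{ii'}^\pm\|_{L^2}\le CL/m^3\le C/(nL)$.

The left factors involve only graphs before time $k$, and the right factors involve only graphs from time $k$ on. They are therefore conditionally independent given the walks. So the $(i,i')$ term of (16) equals

$$\mathbb E\Big[\theta_i\theta_{i'}\big(\bar U_i^-\bar U_{i'}^-+e_{ii'}^-\big)\big(\bar U_i^+\bar U_{i'}^++e_{ii'}^+\big)\Big].$$

For $i=i'$, this is at most $C/L^2$ by the Cauchy–Schwarz inequality. For $i\ne i'$, the product containing no covariance has mean zero, because $\bar U_i^-$ is centered and independent of its other factors. The remaining products contribute at most $C/(nL^2)$. Summing over $i$ and $i'$ proves (16), and hence (13). ∎

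## Appendix F. Proof of Corollary 3.6

By continuity of $\mu$, choose $U\subset(\eta,1-\eta)$ so that the hypotheses of parts 1 and 2 hold at every $t^*\in U$, with $\varepsilon/2$ in place of $\varepsilon$. Run Algorithm 1 with $\varepsilon/2$. The upper bounds in parts 1 and 3 then follow from Theorem 3.4.

For the lower bounds, we use the two-point inequality. If two values of $t^*$ are at distance $\Delta$, every estimator errs by at least $\Delta/2$ with probability at least $(1-\mathrm{TV})/2$ under one of them. Part 2 follows by applying Theorem 3.1 to two fixed points of $U$.

In part 1 we have $m\le n$. Put $h=\lfloor c\,m^{3/2}/n\rfloor$ with $c$ small. If $h\ge1$, Theorem 3.5 gives $\mathrm{TV}\le1/2$ for two changepoints at distance $h/m$, and this distance has order $r_{m,n}$. If $h=0$, then $r_{m,n}\le C/m$, and two changepoints at distance $1/(2m)$ with the same index give the same law.

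Finally, if $m/n^{2/3}\to\infty$, Theorem 3.5 gives $\mathrm{TV}\to0$ for consecutive indices. This completes part 3. ∎

## References

1. T. Chen, Z. Lubberts, A. Athreya, Y. Park and C. E. Priebe. Euclidean mirrors and first-order changepoints in network time series. arXiv:2405.11111.
2. A. Athreya, Z. Lubberts, Y. Park and C. E. Priebe. Euclidean mirrors and dynamics in network time series. *J. Amer. Statist. Assoc.*, 2025.
3. D. Wang, Y. Yu and A. Rinaldo. Optimal change point detection and localization in sparse dynamic networks. *Ann. Statist.*, 2021.
4. O. H. Madrid Padilla, Y. Yu and C. E. Priebe. Change point localization in dependent dynamic nonparametric random dot product graphs. *J. Mach. Learn. Res.*, 2022.
5. H. Ezoe and R. Hisano. Multiscale Euclidean network trajectories: second-moment geometry, attribution, and change points. arXiv:2605.04589.
6. T. Chen, M. Sharifi Kiasari, A. Athreya, S. Yu, Y. Park, C. E. Priebe, V. Lyzinski and Z. Lubberts. Vertex misalignment and changepoint localization in network time series. arXiv:2604.20072.
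7. X. Yang, B. Lin and S. Sen. Fundamental limits of community detection from multi-view data: multi-layer, dynamic and partially labeled block models. arXiv:2401.08167.
8. Z. Li. The algorithmic phase transition in correlated spiked models. arXiv:2511.06040.
9. X. Yang, S. Sen and Y. M. Lu. Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894.
10. A. Perry, A. S. Wein, A. S. Bandeira and A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.*, 2018.
11. N. Alon, R. Yuster and U. Zwick. Color-coding. *J. ACM*, 1995.
12. S. B. Hopkins and D. Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. *FOCS*, 2017.
13. J. Jacod, Y. Li, P. A. Mykland, M. Podolskij and M. Vetter. Microstructure noise in the continuous case: the pre-averaging approach. *Stochastic Process. Appl.*, 2009.
14. A. Gloter and J. Jacod. Diffusions with measurement errors. I. Local asymptotic normality. *ESAIM Probab. Stat.*, 2001.
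15. A. Gloter and E. Gobet. LAMN property for hidden processes: the case of integrated diffusions. *Ann. Inst. H. Poincaré Probab. Statist.*, 2008.
16. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
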